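# COINCIDENCE IN MINISUM MULTIFACILITY LOCATION WITH MIXED NORMS IS UNDECIDABLE IN UNBOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coincidence condition certifies that two facilities share an optimal location, wherever the fixed facilities lie. We study coincidences that hold in every dimension, for positive weights and mixed $\ell_p$-norms. If the Euclidean norm is mixed with any $\ell_q$-norm, $1<q\le\infty$, $q\ne2$, then no algorithm recognizes these coincidences, and no recursively enumerable list of sufficient conditions finds them all. This holds even with integer weights below 300, only 22 non-Euclidean edges, and new facilities that span a forest. In contrast, the question is decidable when $\ell_1$ is mixed with a single $\ell_p$-norm, $p$ rational or infinite. Hence, for a finite family of $\ell_p$-norms containing $\ell_2$, it is decidable if and only if the family is contained in $\{\ell_1,\ell_2\}$.

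**Keywords:** Coincidence conditions, multifacility location problem, mixed norms, undecidability.

In a minisum multifacility location problem, the weights alone can force two facilities onto the same point. Juel and Love [8] and Lefebvre, Michelot and Plastria [9] gave sufficient conditions for this. They are valid for every metric, and so in every dimension. Fliege [3] extended them to mixed gauges by means of a functional inequality, and raised the question of how a computer can check it. The algorithmic detection of coincidences is pursued further in [4, 5].

The natural goal of this line of work is a complete list of conditions. We show that for coincidences valid in every dimension no such list can exist, already for the Euclidean and the maximum norm (Theorem 3.7). For the Euclidean and the rectilinear norm a complete test does exist (Theorem 4.1). The quantifier over dimensions is essential. In a fixed dimension and with rational or infinite exponents, all these questions are decidable by Tarski's theorem [13].

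## 1 Preliminaries

### 1.1 Norms

The Euclidean norm is written $|\cdot|$, and $p^*$ is the exponent conjugate to $p$. We regard $\mathbb R^N$ as a subspace of $\mathbb R^{N+1}$ by appending a zero. The subdifferential of $\|\cdot\|_p$ at $y$ is

$$\partial_p(y)=\{z \mid \|z\|_{p^*}\le1,\ \langle z,y\rangle=\|y\|_p\}.$$

Let $y\neq0$ and $z\in\partial_p(y)$. For $1<p<\infty$ one has $z_j=\operatorname{sgn}(y_j)|y_j|^{p-1}/\|y\|_p^{p-1}$. For $p=\infty$ one has $z_jy_j\ge0$, and $z_j=0$ unless $|y_j|=\|y\|_\infty$.

Call a vector *flat* if its nonzero entries all have the same absolute value. Integers will enter our problem as the sizes of the supports of flat vectors.

**Lemma 1.1** *Let $1<q\le\infty$, $q\ne2$. There is a $c_q>0$, independent of the dimension, such that for all $y\ne0$, $z\in\partial_q(y)$ and $\alpha>0$ there is a $\tau>0$ with*

$$|z_j-\alpha y_j|\ \ge\ c_q\,\alpha\operatorname{dist}(y_j,\{0,\tau,-\tau\})\qquad\text{for all } j.$$

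**Proof:** For $q=\infty$ take $\tau=\|y\|_\infty$ and $c_q=1$. Otherwise $z_j=\kappa\operatorname{sgn}(y_j)|y_j|^{q-1}$ with $\kappa>0$. Define $\tau$ by $\kappa\tau^{q-2}=\alpha$ and put $r=|y_j|/\tau$. Then $|z_j-\alpha y_j|=\alpha\tau|r^{q-1}-r|$. The quotient $|r^{q-1}-r|/\min\{r,|r-1|\}$ is continuous and positive on $(0,1)\cup(1,\infty)$. Its limits at $0$, $1$ and $\infty$ are positive or infinite, so it has a positive lower bound. □

### 1.2 Diophantine Equations

We use Matiyasevich's nine unknowns theorem, whose proof is given by Jones [7]. For every recursively enumerable set $S$ of positive integers there is an integer polynomial $D_S$ such that $n\in S$ if and only if $D_S(n,k_1,\dots,k_9)=0$ for some positive integers $k_1,\dots,k_9$. Consequently, the set of integer polynomials in nine variables *without* a zero in positive integers is not recursively enumerable.

## 2 Formulation of the Problem

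**Definition 2.1 (Networks)** *Let $P\subset[1,\infty]$ be finite. A* $P$-network *consists of a finite directed graph $(F,E)$, a partition of $F$ into fixed facilities $A$ and new facilities $V$, and an integer weight $\omega_e>0$ and an exponent $p_e\in P$ for each edge. Disregarding directions, every new facility is connected to a fixed one.*

*A* placement *in $\mathbb R^N$ is a family $(x_a)_{a\in A}$ of points, not necessarily distinct. A* minimum *for this placement is a family $(x_v)_{v\in V}$ in $\mathbb R^N$ minimizing*

$$\Psi(x)=\sum_{e\in E}\omega_e\|x_e\|_{p_e},\qquad x_e:=x_f-x_g\ \text{ for } e=(f,g).$$

The directions serve only as notation. Parallel edges are allowed, since subdividing an edge does not change the optimal locations of the original facilities.

A *system of pulls* at $x$ is a choice of $z_e\in\partial_{p_e}(x_e)$ for each edge. The edge $e=(f,g)$ pulls $g$ with $\omega_ez_e$ and $f$ with $-\omega_ez_e$. The system is *balanced* if the pulls on each new facility sum to zero. The following facts are standard; see Plastria [11] for the optimality conditions.

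**Lemma 2.2**

1. *A family $x$ is a minimum if and only if it has a balanced system of pulls. This system is then a system of pulls at every minimum.*
2. *If the vector $x_e$ of a Euclidean edge changes by $\Delta\neq0$ between two minima, then $z_e=\pm\Delta/|\Delta|$, and $x_e$ is a multiple of $\Delta$.*
3. *Suppose that every new facility is connected to a fixed one by Euclidean edges. Then in every minimum each coordinate of a new facility lies in the interval spanned by that coordinate of the fixed facilities.*

**Proof:** The first assertion is the sum rule for subdifferentials. For balanced pulls at $x$ and any other family $\tilde x$,

$$\Psi(\tilde x)\ge\sum_e\omega_e\langle z_e,\tilde x_e\rangle=\sum_e\omega_e\langle z_e,x_e\rangle=\Psi(x), \tag{1}$$

with equality only if $z_e\in\partial_{p_e}(\tilde x_e)$ for all $e$. Part 2 follows because $x_e=|x_e|z_e$ in both minima.

For part 3, truncate an offending coordinate to the interval. No edge becomes longer. Some Euclidean edge on a path from the offending facility to a fixed one becomes strictly shorter. □

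By part 2, a facility has a unique optimal location if it is joined to uniquely located facilities by two Euclidean edges with linearly independent vectors. Note also that minima stay bounded when the placement does, and that limits of minima are minima.

**Definition 2.3 (Tied Facilities)** *Two facilities $u\in V$ and $v\in F$ are* weakly tied *if, for every $N$ and every placement in $\mathbb R^N$, some minimum has $x_u=x_v$. They are* strongly tied *if, for every $N$ and every placement, all minima have $x_u=x_v$.*

These are the dimension-free forms of the conclusions drawn in [3] from attraction and from strict attraction.

**Example 2.4** Join one new facility $u$ to $a$ by an $\ell_\infty$-edge of weight $k$, and to $b$ by a Euclidean edge of weight 1. For $N<k^2$ one has $|y|<k\|y\|_\infty$ for all $y\neq0$, so every minimum has $x_u=x_a$. For $N>k^2$ and $x_b-x_a=(1,\dots,1)$, no minimum has $x_u=x_a$. Here the critical dimension can be read from a comparison factor in the sense of [3]. In general it has no computable bound (Corollary 3.8).

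## 3 Undecidability of Coincidence

The construction has three steps. First, one pair of facilities is made to detect whether all of several tests are passed. Next, Euclidean tests are shown to express arbitrary strict polynomial inequalities. Finally, tests with one $\ell_q$-edge force real variables close to integers.

### 3.1 Tests

**Definition 3.1 (Tests)** *A* test *on a set $A$ consists of a* base *$b\in A$, an integer* threshold *$\lambda>0$, and a network $H$ with fixed facilities $A\cup\{t\}$. The additional facility $t$ is the* gate*. All exponents in $H$ exceed 1, and every new facility of $H$ has a Euclidean edge to $t$.*

*Given a placement of $A$, put $t$ at $x_b$. The test is* passed *if, in every balanced system of pulls of $H$, the total pull on $t$ has Euclidean length greater than $\lambda$. Otherwise it is* failed*.*

*The test is* passed cleanly *if there are a Euclidean unit vector $d$ and a number $\sigma\in(\lambda,2\lambda]$ with the following property. For all small $\eta>0$, with $t$ at $x_b+\eta d$, the network $H$ has a unique minimum, no edge at $t$ has length zero, and there are balanced pulls whose total on $t$ tends to $\sigma d$ as $\eta\to0$.*

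We write $\angle(a,b,c)<\theta$ if $x_a-x_b$ and $x_c-x_b$ are nonzero and enclose an angle less than $\theta$.

**Example 3.2 (Angle Tests)** Let $H$ consist of Euclidean edges from $t$ to $a$ and $c$ with weights $\alpha$ and $\beta$. Let the base be $b$, and let $(\alpha,\beta,\lambda)$ be one of

$$(3,4,5),\qquad(3,5,7),\qquad(10,38,47).$$

Then $\lambda^2=\alpha^2+\beta^2+2\alpha\beta\cos\theta$ with $\theta=90^\circ$, $60^\circ$ and $\arccos(7/8)$, respectively. If $x_a=x_b$ or $x_c=x_b$, some total pull has length at most $|\alpha-\beta|<\lambda$. Hence the test is passed if and only if $\angle(a,b,c)<\theta$. In that case it is passed cleanly, with $d$ the direction of the total pull.

**Theorem 3.3** *From finitely many tests on $A$ one can compute a network with fixed facilities $A'\supseteq A$ and two new facilities $u,v$ such that:*

1. *If a placement of $A'$ fails one of the tests, then every minimum has $x_u=x_v$.*
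2. *If a placement of $A$ passes all tests cleanly, then it extends, in a higher dimension, to a placement of $A'$ for which no minimum has $x_u=x_v$.*

**Proof:** Introduce three further fixed facilities. At the end of the list, append the three angle tests which say that they form an acute triangle. Double all weights and thresholds. Denote the resulting tests by $(H_i,t_i,b_i,\lambda_i)$, $i=1,\dots,n$, and let $W=\max_i\lambda_i$, an even number.

Turn the gates into new facilities. Add a fixed facility $o$ and new facilities $r_1,\dots,r_{2n}$, called *relays*. To the edges of the $H_i$ add the following Euclidean edges:

- edges of weight $W$ between consecutive members of the *chain*
$$o,\ r_1,\ t_1,\ r_2,\ r_3,\ t_2,\ r_4,\ \dots,\ r_{2n-1},\ t_n,\ r_{2n};$$
- an edge of weight $\lambda_i+2W$ from $t_i$ to $b_i$, for each $i$;
- edges of weight $W$ from each relay to three fixed facilities of its own, except that one such edge at $r_{2n}$ has weight $W+1$.

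Take two copies of this network, sharing all fixed facilities except $o$. Let $u$ and $v$ be the two copies of $r_{2n}$. The location problem splits into two independent problems, one for each copy.

*A failed test holds its gate.* Suppose that, with $t_i$ at $x_{b_i}$, balanced pulls in $H_i$ have total $R$ on $t_i$, where $|R|\le\lambda_i$. As in (1), moving $t_i$ to a point $y$ lowers the optimal value of $H_i$ by at most $|R|\,|y-x_{b_i}|$. It lowers the cost of the two chain edges by at most $2W|y-x_{b_i}|$. The edge to the base then costs $(\lambda_i+2W)|y-x_{b_i}|$.

Hence each copy has a minimum with $t_i$ at $x_{b_i}$. If $|R|<\lambda_i$, all minima have this property. Once $t_i$ is at $x_{b_i}$, the facilities beyond $t_i$ face the same problem in both copies. So a failed test implies that *some* minimum has $x_u=x_v$.

*The locations of $u$ and $v$ are always unique.* Consider one copy. We first show that one of its last three gates has a unique location. If the three added facilities are not collinear, this holds for $t_n$ by Lemma 2.2(2), since $t_n$ is adjacent to all three. Otherwise one of them lies on the closed segment between the other two. The test based there has a total pull strictly below its threshold, so its gate is at its base in all minima.

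Now suppose that $u$ moves by $\Delta\ne0$ between two minima. Let $S$ be the longest final segment of the chain all of whose members move by $\Delta$. It lies beyond the gate just found. Thus the edges leaving $S$ are Euclidean edges to fixed facilities and one chain edge.

By Lemma 2.2(2), each edge to a fixed facility pulls with its full weight parallel to $\Delta$. Exactly one of these weights is odd, so the sum of these pulls has odd integer length. The vector of the chain edge also changes, so its pull has the even length $W$. This contradicts balance on $S$. The same argument applies to $v$, and part 1 follows.

*Clean tests allow a chain without coincidences.* Suppose that the given tests are passed cleanly, and place the three added facilities in an equilateral triangle. Put $t_i$ at $x_{b_i}+\eta d_i$, and the new facilities of $H_i$ at their unique minimum. As $\eta\to0$, the pulls on $t_i$ from $H_i$ and from the base have a sum whose length tends to

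$$\lambda_i+2W-\sigma_i\in(0,2W).$$

For a fixed small $\eta$, this sum is therefore cancelled by two linearly independent vectors of length $W$. Place the two adjacent relays on the corresponding rays from $t_i$. Choose their distances, and the location of $o$, so that consecutive members of the chain are distinct.

At a relay, the pulls of the chain sum to a vector of length at most $2W$. Choose the direction of one of its own edges, the heavier one in the case of $r_{2n}$, so that the sum including this edge has length in $(0,2W)$. Cancel that sum by two linearly independent pulls of length $W$. Place the relay's three fixed facilities in these three directions, at positive distance.

All pulls are now balanced, so we have a minimum. It is unique: Lemma 2.2(2) determines first the relays and then the gates, and the gates determine the remaining facilities. No edge at a relay or gate has length zero. Use these locations for both copies.

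*Separation.* Add one coordinate, called the *height*. By Lemma 2.2(3), the minimum remains unique. Now lift the facility $o$ of the first copy to a small positive height, and leave all other fixed facilities at height zero. In every minimum, the edges at relays and gates still have positive length. By Lemma 2.2(3), all heights are nonnegative in the first copy and zero in the second.

Suppose that a relay or gate of the first copy has height zero. By Section 1.1, every pull on it has a nonnegative height component. This component is positive for a Euclidean edge to a facility of positive height. By balance, its predecessor in the chain has height zero as well. Since $o$ has positive height, so has $u$. But $v$ has height zero, which proves part 2. □

### 3.2 Arithmetic with Angles

In this subsection facilities are identified with their locations, and $|ab|$ means $|a-b|$.

**Definition 3.4 (Definable Relations)** *A relation between points is* definable *if it is equivalent to the existence of further points, possibly in a higher dimension, such that a fixed finite list of angle tests from Example 3.2 is passed.*

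Conjunctions and existential quantifications of definable relations are definable.

**Theorem 3.5** *Let $A$ be finite, and let $b,g$ be distinct members of $A$. Let $\Sigma$ be a finite system of strict inequalities between integer polynomials in the quantities*

$$\langle a-b,\ a'-b\rangle/|bg|^2\qquad(a,a'\in A)$$

*and in further real unknowns. Then the relation "the points of $A$ are distinct and $\Sigma$ is solvable" is definable. A definition can be computed from $\Sigma$.*

**Proof:** The letters in steps 1–5 denote arbitrary points.

*Step 1: the relation $0<|ac|<|ab|$ is definable.* If $\angle(b,a,c)<60^\circ$ and $\angle(a,b,c)<60^\circ$, then $c$ lies in an equilateral triangle erected on $ab$ and is not one of its vertices. Hence $0<|ac|<|ab|$. We take four such steps in succession, all with the same $a$, leading from $b$ to $c$.

Conversely, let $|ab|=l_0>l_1>\dots>l_4=|ac|>0$. In a triangle with sides $l_{i-1},l_i$ enclosing $60^\circ$, the angle opposite $l_i$ is less than $60^\circ$. This remains true for an enclosed angle $\theta$ slightly below $60^\circ$.

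Let $d_0,d_4$ be the directions of $b-a$ and $c-a$. Choose a unit vector $d_2$ at an angle of at most $90^\circ$ from both. In dimension at least three there are unit vectors $d_1,d_3$ such that consecutive $d_i$ enclose the angle $\theta$. The points $a+l_id_i$ pass the tests. In particular, $a\ne c$ is definable.

*Step 2: nearby segments.* Write $ab\succ cd$ if there are points $p,p'$ with

$$|ab|>|ap|>|pp'|>|p'c|>|cd|>0.$$

This is definable by step 1, and it implies $|ab|>|cd|>0$. The converse holds if $|ac|\le2|cd|$, because then three nearly equal lengths between $|cd|$ and $|ab|$ can form a path from $a$ to $c$.

*Step 3: halving.* Let $Q(a,b,c)$ be the definable relation

$$\angle(b,a,c)<\arccos(7/8),\qquad\angle(a,c,b)<90^\circ,\qquad|ac|<|ab|.$$

It implies $0<2|bc|<|ab|$. Indeed, scale so that $|ab|=1$ and put $r=|ac|$. The acute angle at $c$ gives $r>7/8$, so

$$|bc|^2<1+r^2-\tfrac74r=\tfrac14+(r-1)(r-\tfrac34)<\tfrac14 .$$

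For given $a\neq b$, nearly isosceles triangles satisfy $Q$ with $2|bc|$ arbitrarily close to $|ab|$.

*Step 4: the relation $0<|cd|<|ab|$ is definable.* Require $c\ne d$ and the existence of points $m,n,p,w$ with

$$\angle(b,a,p)<90^\circ,\quad Q(p,b,w),\quad mn\succ ap,\quad bw\succ mc,\ md,\ nc,\ nd.$$

The squared diagonals of a quadrilateral sum to at most the sum of its squared sides. Therefore

$$|cd|^2+|mn|^2<4|bw|^2<|bp|^2<|ab|^2+|ap|^2<|ab|^2+|mn|^2 .$$

Conversely, let $0<|cd|<|ab|$. Choose a rhombus $cmdn$ whose diagonal $L=|mn|$ is very long. Choose $p$ with $|ap|$ slightly below $L$ and the angle at $a$ slightly below $90^\circ$, so that $|bp|^2>L^2+|cd|^2$. By step 3 there is a $w$ satisfying $Q(p,b,w)$ for which $|bw|$ exceeds the side of the rhombus. The distances from $m,n$ to $a,b,c,d$ are $L/2+O(1)$, so step 2 supplies the five relations $\succ$.

*Step 5: sums and geometric means.* Represent each positive variable by the squared length of a segment. Step 4 defines $X<Y$.

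- $Z<X+Y$ holds if and only if there are points with $\angle(b,a,c)<90^\circ$, $|ab|^2<X$, $|ac|^2<Y$ and $Z<|bc|^2$.
- $X+Y<Z$ holds if and only if there are points with $Q(a,b,c)$ and $|ab|^2<Z$, and a quadrilateral whose sides are shorter than $|bc|$ and whose squared diagonals exceed $X$ and $Y$.

Nearly right triangles and rhombi provide the required points. With intermediate variables, every strict inequality between two sums is now definable. Next:

- $\sqrt{XY}<Z$ holds if and only if there are distinct points with $\angle(b,a,c)<60^\circ$, $X<|ab|^2$, $Y<|ac|^2$ and $|ab|^2+|ac|^2<Z+|bc|^2$.
- $Z<\sqrt{XY}$ holds if and only if there are distinct points with $|ab|^2<X$, $|ac|^2<Y$ and $|ab|^2+|ac|^2+2Z<|bc|^2$.

Both follow from the law of cosines, the required angles at $a$ being close to $60^\circ$ and $180^\circ$.

*Step 6: polynomials.* Return to $A$ and take $U=|bg|^2$ as the unit. The inequality $(X/U)(Y/U)<Z/U$ holds if and only if $\sqrt{XY}<T<\sqrt{ZU}$ for some $T$. It is thus definable, and so is its reverse.

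Express the inner products in $\Sigma$ by squared distances, and each real unknown as a difference of positive ones. Every inequality can then be written as $D_1<D_2$, where $D_1,D_2$ are built from positive variables and 1 by sums and products. Introduce a strict upper bound for each intermediate result in $D_1$, and a positive strict lower bound for each one in $D_2$. Compare the two final bounds. By monotonicity and continuity, this system is solvable if and only if $D_1<D_2$. □

The encoding of arithmetic in geometric constraints is familiar from Mnëv's universality theorem [10] and from linkages [12]. Theorem 3.5 differs in using only strict upper bounds on angles, in a space of unbounded dimension.

### 3.3 Integers

Fix $q$ with $1<q\le\infty$, $q\neq2$. Take fixed facilities $b,g_1,g_2,h_1,h_2$ and $a_i,c_i$ $(i=1,\dots,9)$, again identified with their locations. Tests are invariant under translation and scaling, so we normalize $b=0$ and $|g_1|=1$. Put

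$$g=g_1+g_2,\qquad h=h_1+h_2,\qquad \xi_i=|a_i|^2-\langle a_i,g\rangle^2 .$$

We use eleven tests, all with base $b$ and each with one $\ell_q$-edge.

- In the *axis test* for $g$, the gate has Euclidean edges of weight 2 to $g_1$ and $g_2$, and an $\ell_q$-edge of weight 1. If $q<2$, this edge goes to $b$ and the threshold is 1. If $q>2$, it goes to an additional fixed facility and the threshold is 3. There is a corresponding axis test for $h$.
- In the $i$-th *flatness test*, the gate has Euclidean edges of weight 2 to $g_1$ and $g_2$, and one of weight 4 to a new facility $s$. The facility $s$ has a Euclidean edge of weight 3 to $c_i$ and an $\ell_q$-edge of weight 2 to $a_i$. The threshold is 6.

For real numbers $K>2$, $\delta>0$ and $\mu_1,\dots,\mu_9$ consider the conditions

$$\big||y|^2-1\big|<\delta\quad(y=g_2,h_1,h_2,g,h),\qquad|\langle g,h\rangle|<\delta, \tag{2}$$

$$|a_i|,\ |c_i|,\ |\mu_i|<K,\qquad|a_i+c_i-\mu_ig|<\delta,\qquad|\langle a_i,h\rangle-1|<\delta\qquad(i=1,\dots,9). \tag{3}$$

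**Lemma 3.6** *There is an integer $C\ge2$, depending only on $q$, such that the following holds for every integer $M\ge3C$, with $\delta=K^{-M}$.*

1. *If a placement in $\mathbb R^N$ satisfies (2) and (3) and passes the eleven tests, then there are $k_i\in\{1,\dots,N\}$ with*
$$|\xi_i-k_i|\le K^C\sqrt\delta\qquad(i=1,\dots,9). \tag{4}$$
2. *For all positive integers $k_1,\dots,k_9$ there are $K>2$, numbers $\mu_i$ and a placement with distinct locations which satisfies (2), (3) and (4) and passes the eleven tests cleanly.*

**Proof:** *Part 1.* Implied constants depend only on $q$. The sign $\approx$ denotes equality up to an error of Euclidean length at most $K^{O(1)}\sqrt\delta$. If $C$ is large enough, each of the finitely many errors below is less than $1/10$.

The edges to $g_1,g_2$ pull a gate at the origin with $R=2g+O(\delta)$. Put $d=R/|R|$ and consider the axis test.

If $q<2$, every $R-z$ with $\|z\|_{q^*}\le1$ is a possible total pull. Taking $z$ along $d$ shows that $|R|-1/\|d\|_{q^*}>1$. Hence $\|d\|_{q^*}\ge1-O(\delta)$.

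If $q>2$, the $\ell_q$-edge pulls with some $z$ satisfying $|z|\le\|z\|_{q^*}\le1$. Then $|R+z|>3$ gives $\|d\|_q\ge\langle d,z\rangle\ge1-O(\delta)$.

In both cases, with $r=\max\{q,q^*\}>2$,

$$1-O(\delta)\le\|d\|_r\le\|d\|_\infty^{1-2/r}.$$

So $d$, and with it $g$, is within $O(\sqrt\delta)$ of a signed coordinate vector. The same holds for $h$, and the two coordinates differ by (2). Number them 0 and 1. A prime will indicate that coordinate 0 of a vector has been set to zero.

Fix $i$ and write $a,c$ for $a_i,c_i$. By (3), $c'\approx-a'$, and coordinate 1 of $a$ has absolute value $\approx1$. In particular $|a'|\ge1/2$.

In the flatness test, take a minimum $s$ and balanced pulls. There are $w\in\partial_2(s)$, $\hat w\in\partial_2(c-s)$ and $z\in\partial_q(a-s)$ with

$$2z+3\hat w=4w,\qquad|R+4w|>6. \tag{5}$$

The inequality gives $\langle d,w\rangle\ge1-O(\delta)$, so $w\approx d$. Thus $w'\approx0$ and $|w_0|\ge1/2$. Lemma 2.2(3), applied to $s$ and its three neighbours, gives $|s_0|\le K$. Since $s=|s|w$, it follows that $|s|\le2K$ and $s'\approx0$.

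Hence $(c-s)'\approx-a'$ and $1/4\le|c-s|\le3K$. Put $y=a-s$. Then $y'\approx a'$, so $y\ne0$. The equation in (5) yields

$$z'\approx\alpha y',\qquad\alpha=\frac{3}{2|c-s|}\in\Big[\frac1{2K},\,6\Big].$$

Square the inequality of Lemma 1.1 and sum over $j\neq0$. This gives a vector $\bar y$ with entries in $\{0,\tau,-\tau\}$ and $a'\approx\bar y$. Coordinate 1 shows that $\bar y\neq0$ and $\tau\approx1$. Let $k$ be the size of the support of $\bar y$. Then $k\tau^2\approx|a'|^2\le K^2$, so $k=O(K^2)$ and

$$k\approx k\tau^2\approx|a'|^2\approx\xi_i .$$

*Part 2.* Let $\varepsilon_0,\varepsilon_1,\dots$ be the coordinate vectors. Fix $i$, and put $k=k_i$ and $\chi=\varepsilon_1+\dots+\varepsilon_k$. Consider the arc of vectors

$$z=\beta\varepsilon_0+\zeta\chi,\qquad\beta,\zeta\ge0,\qquad\|z\|_{q^*}=1.$$

The length $|4\varepsilon_0-2z|$ equals 2 at one end and exceeds 4 at the other. It therefore equals 3 at some point with $\beta,\zeta>0$. For this point put

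$$y=(\beta/\zeta)^{q^*-1}\varepsilon_0+\chi,\qquad\hat w=(4\varepsilon_0-2z)/3 .$$

Then $z\in\partial_q(y)$, also for $q=\infty$, and $|\hat w|=1$. Let $s$ be a positive multiple of $\varepsilon_0$, and set

$$a_i=s+y,\qquad c_i=s+\frac3{2\zeta}\hat w .$$

We have $a_i'=\chi=-c_i'$. Choose the nine multiples so that all these points are distinct and have length greater than 1. Choose $K>2$ larger than all $|a_i|+|c_i|$.

Using two further coordinates, choose unit vectors $g_1,g_2,h_1,h_2$ with

$$g=(1+\delta/4)\varepsilon_0,\qquad h=(1+\delta/4)\varepsilon_1 .$$

If $q>2$, put the additional facilities of the axis tests at $\varepsilon_0$ and $\varepsilon_1$. Conditions (2) and (3) hold with $a_i+c_i=\mu_ig$. Moreover $|\xi_i-k_i|\le K^2\delta$, which gives (4).

The axis tests are passed cleanly in the directions $\varepsilon_0$ and $\varepsilon_1$, with $\sigma=\lambda+\delta/2$. In a flatness test with the gate at $\eta\varepsilon_0$, the point $s$ is balanced for all small $\eta$, since $2z+3\hat w=4\varepsilon_0$. It is the unique minimum, because $\varepsilon_0$ and $\hat w$ are linearly independent. The total pull on the gate tends to $(6+\delta/2)\varepsilon_0$, so this test is also passed cleanly. □

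**Theorem 3.7** *Fix $q$ with $1<q\le\infty$, $q\ne2$. From an integer polynomial $D$ in nine variables one can compute a $\{2,q\}$-network and new facilities $u,v$ with the following properties.*

1. *If $D$ has no zero in $\{1,\dots,N\}^9$, then for every placement in $\mathbb R^N$ every minimum has $x_u=x_v$.*
2. *If $D$ has a zero in positive integers, then in some dimension there is a nonempty open set of placements for which no minimum has $x_u=x_v$.*

*All weights are less than 300, exactly 22 edges are not Euclidean, and the subgraph induced by the new facilities is a forest.*

**Proof:** The constant $C$ depends only on $q$ and may be built into the algorithm. From the degree and coefficients of $D$ compute an integer $M\ge3C$ such that, for all $K>2$ and $\xi,k\in[-3K^2,3K^2]^9$,

$$\|\xi-k\|_\infty\le K^{C-M/2}\quad\Longrightarrow\quad|D(\xi)-D(k)|<1/2 . \tag{6}$$

This is possible because the gradient of $D$ on that cube is bounded by a computable power of $K$. Conditions (2)–(4) place both $\xi$ and $k$ in the cube.

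Let $\Sigma$ consist of $K>2$, conditions (2) and (3) with $\delta=K^{-M}$, and

$$|D(\xi_1,\dots,\xi_9)|<1/2 .$$

After squaring and clearing denominators, this is a system as in Theorem 3.5, with unit segment $bg_1$ and real unknowns $K,\mu_1,\dots,\mu_9$. Take the angle tests defining it, add the eleven tests above, and apply Theorem 3.3.

Suppose that a placement in $\mathbb R^N$ has a minimum with $x_u\ne x_v$. Then all tests are passed, so $\Sigma$ is solvable. Lemma 3.6(1) and (6) give a $k\in\{1,\dots,N\}^9$ with $|D(k)|<1$. Hence $D(k)=0$, which proves part 1.

Conversely, let $D(k)=0$ with $k$ positive. By (6), the placement of Lemma 3.6(2) satisfies $\Sigma$. By Theorem 3.5 it extends to a placement passing all tests cleanly. Theorem 3.3(2) yields a placement for which no minimum has $x_u=x_v$. This property is open, since minima stay bounded and limits of minima are minima.

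Finally, $W\le94$ in the proof of Theorem 3.3, so no weight exceeds 282. Each of the two copies contains eleven $\ell_q$-edges, and its new facilities form a path with nine pendant vertices. □

Since the set in part 2 is open, the theorem remains true if the fixed facilities are required to have distinct locations, as in [3].

**Corollary 3.8** *For $\{2,q\}$-networks with $1<q\le\infty$, $q\ne2$, the following holds.*

1. *It is undecidable whether two new facilities are weakly tied, and whether they are strongly tied.*
2. *Every algorithm that accepts only weakly tied pairs fails to accept some strongly tied pair, even if it is not required to halt on other inputs.*
3. *For pairs that are not weakly tied, the first dimension in which some minimum separates them has no bound computable from the network.*

**Proof:** An algorithm contradicting part 1 or 2 would, by Theorem 3.7, recognize exactly the polynomials without a zero in positive integers. This contradicts Section 1.2. A bound as in part 3 would reduce the search for such a zero to a finite set. □

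Part 2 applies to every recursively enumerable system of valid dimension-free coincidence conditions, including all their recursive combinations.

The idea of reading integers from extremal configurations of unbounded size, and then applying Matiyasevich's theorem, is taken from the work of Hatami and Norine [6] on homomorphism densities. Versions based on power sums are due to Blekherman, Raymond and Wei [2] and to Acevedo, Blekherman, Debus and Riener [1]. In those problems the input can already express polynomials with coefficients of both signs. Here it consists of the positive weights of a convex problem, and Theorems 3.3 and 3.5 supply the missing logic and arithmetic.

## 4 Decidable Families of Norms

The exponent $q=1$ is a true exception to Theorem 3.7.

**Theorem 4.1** *Let $1<p\le\infty$ be rational or infinite. For $\{1,p\}$-networks it is decidable whether two facilities are weakly tied, and whether they are strongly tied.*

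**Proof:** In a given dimension both questions are first-order statements over the reals, and so are decidable [13]. It suffices to compute a bound on the dimension of a counterexample.

Let $\mathcal N$ be the network, and let $\tilde{\mathcal N}$ arise by identifying $u$ with $v$. A placement has no minimum with $x_u=x_v$ if and only if the optimal values of the two networks differ. Let $E_1$ and $E_p$ be the sets of edges with exponents 1 and $p$.

First keep only the edges in $E_1$, and decide whether the two optimal values differ for some placement on the line. If they do, repeat this coordinate $N$ times. The gap grows linearly in $N$, whereas the edges in $E_p$ add only $O(N^{1/p})$ to the cost of the repeated optimal solution. So $u,v$ are neither weakly nor strongly tied. From now on assume that there is no such gap.

Take any placement, with minima $x,\tilde x$ of the two networks and balanced pulls $z,\tilde z$. In a single coordinate, the total pulls that $E_1$ can exert on the new facilities form a rational polytope $\Pi$. It depends only on the signs of the edge vectors in that coordinate.

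There are finitely many such polytopes for the two networks. We can therefore compute a rational $\eta>0$ such that each of their defining inequalities with nonzero right-hand side holds either everywhere or nowhere on the cube $[-\eta,\eta]^V$. Consequently,

$$y\in\Pi,\quad t\ge0,\quad\|y\|_\infty\le\eta,\quad\|ty\|_\infty\le\eta\quad\Longrightarrow\quad ty\in\Pi. \tag{7}$$

Let $\Omega=\sum_e\omega_e$, and compute an integer $L\ge(\Omega/\eta)^{p^*}$. Call coordinate $j$ *light* if $|z_{e,j}|,|\tilde z_{e,j}|\le\eta/\Omega$ for all $e\in E_p$. At most $2|E|L$ coordinates are not light. Keep these unchanged, together with one coordinate in which $x_u$ and $x_v$ differ, if there is one. Let $J$ be the set of the remaining coordinates.

For $j\in J$ let the vector $m_j$ list, for all $e\in E_p$ and for both networks, the numbers

$$|z_{e,j}|^{p^*},\qquad z_{e,j}x_{e,j},\qquad\text{and, if }p<\infty,\quad|x_{e,j}|^p .$$

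By Carathéodory's theorem for cones,

$$\sum_{j\in J}m_j=\sum_{j\in J_0}\theta_jm_j$$

with $J_0\subseteq J$, $|J_0|\le6|E|$ and $\theta_j>0$. Replace the coordinates in $J$ by $L$ copies of each $j\in J_0$. In these copies multiply all locations by $(\theta_j/L)^{1/p}$, and the pulls of $E_p$ by $(\theta_j/L)^{1/p^*}$.

For $e\in E_p$ this preserves $\|z_e\|_{p^*}$, $\langle z_e,x_e\rangle$ and $\|x_e\|_p$ in both networks. For $p=\infty$, the last quantity cannot increase and remains at least $\langle z_e,x_e\rangle$, so it too is preserved. Hence the $z_e$ remain subgradients.

Every new coordinate occurs $L$ times, so it is light. Its signs are those of the coordinate from which it was copied. By (7), the edges in $E_1$ can again balance the pulls. We thus obtain minima of both networks for a common placement in dimension at most $8|E|L+1$. If $x_u\ne x_v$ held before, it still holds.

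It remains to compare the optimal values. In any light coordinate, (7) with $t=0$ shows that $x$ and $\tilde x$ minimize their one-dimensional problems on $E_1$. By assumption these two minima have equal cost. Hence only the unchanged coordinates contribute to the difference of the costs on $E_1$. The costs on $E_p$ are preserved, so the difference of the optimal values is preserved as well.

Counterexamples of either kind, if they exist, therefore exist in dimension at most $8|E|L+1$. □

**Corollary 4.2** *The following holds for weakly and for strongly tied facilities.*

1. *If $P$ is finite and $2\in P$, the problem for $P$-networks is decidable if and only if $P\subseteq\{1,2\}$.*
2. *If $P\subseteq\{1,2,\infty\}$, it is undecidable if and only if $P$ contains both $2$ and $\infty$.*

**Proof:** Combine Corollary 3.8 and Theorem 4.1. □

Families that contain two exponents greater than 1 but not the exponent 2 remain open, since the proof of Theorem 3.5 uses Euclidean geometry.
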